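\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\BB}{\mathbb B}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short convergence proof for the inexact projected gradient method on variable ordered spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In vector optimization with a variable order, each point carries its own ordering cone. Bello-Cruz and Bouza Allende proved that the accumulation points of their inexact projected gradient method for such problems are stationary. We give a short, self-contained proof. It follows one number along the iteration: the radius of the largest ball, centered at the predicted decrease of the objective, that fits in the current cone. Neither of the two Lipschitz assumptions of the original theorem is needed, and the pointed cone containing all the ordering cones can be replaced by a half-space. Convex objectives and orders that depend on the objective value are also discussed. Examples show that neither of the two remaining assumptions can be omitted.
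\end{abstract}

\section{Introduction}

A variable order structure describes preferences that change with the alternative under consideration; see \cite{Eich} for the theory and its applications. For a fixed order, steepest descent methods were developed in \cite{FS,GS}, and projected gradient methods in \cite{GI,FG}. For a variable order, unconstrained problems were treated in \cite{BB14,BBP}. Bello-Cruz and Bouza Allende \cite{BB} then extended the inexact method of Fukuda and Gra\~na Drummond \cite{FG} to constrained problems with a variable order. Their main result, Theorem 4.3 of \cite{BB}, says that every accumulation point of the iterates is stationary.

The proof in \cite{BB} rests on a Lipschitz estimate for a support function, on the upper and the lower semicontinuity of the optimal value of the direction-finding subproblem, and on a convergence theorem for sequences that are monotone with respect to a cone. It takes limits of the directions, parameters and stepsizes, and proves stationarity separately for a positive and for a zero limiting stepsize. Continuity of the optimal value and the same two cases also appear in later work with a fixed cone; see, for instance, Theorem 6 of \cite{CYZ}.

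In this work we avoid all of these steps. Let $r_k$ be the radius of the largest ball that is centered at the predicted decrease $-J_F(x^k)v^k$ and lies in the current cone. This radius bounds from below both the predicted decrease of one fixed scalar function and, up to a constant factor, the linearization error that the line-search tolerates. These two facts force $r_k\to0$ along any convergent subsequence of iterates. One test vector in the subproblem then gives stationarity. Up to the last line of the proof, every estimate involves only the current cone, and so no quantitative control of the variation of the cones is required.

The ingredients have precedents. The link between support functions and inscribed balls is a standard property of the oriented distance of Hiriart-Urruty \cite{HU}, a function used for descent methods in \cite{CYZ}. Looking at the last rejected stepsize is the classical way to analyze the Armijo rule; see Section 1.2 of \cite{Bert}. The Armijo inclusion is paired with fixed dual vectors in the convex analysis of \cite{FG,BB}, and our final compactness step is the one in Proposition 3.3(iv) of \cite{BB}. Our contribution is to observe that, thanks to the inscribed ball, a single dual vector suffices, and that the continuity theory of the subproblem can then be left out altogether.

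The paper is organized as follows. Section 2 fixes the notation, and Section 3 recalls the method. Section 4 proves the main theorem and then turns to convex objectives. Section 5 covers orders that depend on the objective value. Section 6 tests the assumptions on three examples, and Section 7 contains closing remarks.

\section{Preliminaries}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\BB(p,r)$ for the closed ball with center $p$ and radius $r$, and $P_D$ for the projection onto a closed convex set $D$. Matrices carry the operator norm. A set-valued map is \emph{closed} if its graph is closed.

The setting is that of \cite{BB}. The set $C\subseteq\RR^n$ is nonempty, closed and convex, and $F\colon\RR^n\to\RR^m$ is continuously differentiable, with Jacobian $J_F$. For each $x\in\RR^n$, the cone $K(x)\subset\RR^m$ is closed, convex and pointed, and has nonempty interior. The problem is
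\begin{equation}\label{problem}
K-\min F(x),\quad x\in C.
\end{equation}
A point $x\in C$ is \emph{weakly efficient} if $F(c)-F(x)\notin-\inte K(x)$ for all $c\in C$. It is \emph{stationary} if $J_F(x)(c-x)\notin-\inte K(x)$ for all $c\in C$.

Let $K^*(x):=\{y:\langle y,z\rangle\ge0\text{ for all }z\in K(x)\}$ be the dual cone, and let $G(x)$ be a compact set of unit vectors whose convex hull generates $K^*(x)$. Define
\[
\phi(x,v):=\max_{y\in G(x)}\langle y,J_F(x)v\rangle .
\]

\begin{lemma}\label{ball}
For $r>0$, we have $\phi(x,v)\le-r$ if and only if $\BB(-J_F(x)v,r)\subseteq K(x)$. In particular, $x\in C$ is stationary if and only if $\phi(x,c-x)\ge0$ for all $c\in C$.
\end{lemma}

\begin{proof}
A closed convex cone equals its bidual, so $z\in K(x)$ if and only if $\langle y,z\rangle\ge0$ for all $y\in G(x)$. Since $\|y\|=1$, the minimum of $\langle y,\cdot\rangle$ over the ball is $-\langle y,J_F(x)v\rangle-r$.
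\end{proof}

\section{The Inexact Projected Gradient Method}

We recall the method of \cite{BB}. Its parameters are $\delta\in[0,1)$, $\sigma,\gamma\in(0,1)$ and $\beta_k\in[\bar\beta,\hat\beta]$, where $0<\bar\beta\le\hat\beta<\infty$. We abbreviate $J_k:=J_F(x^k)$.

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
\noindent{\bf IPG Method.}

\medskip
\noindent{\bf Initialization:} Choose $x^0\in C$.

\medskip
\noindent{\bf Iterative step:} Find $v^k\in C-x^k$ such that
\begin{equation}\label{approx}
\tfrac12\|v^k\|^2+\beta_k\phi(x^k,v^k)\le(1-\delta)\left(\tfrac12\|v\|^2+\beta_k\phi(x^k,v)\right)\quad\text{for all }v\in C-x^k.
\end{equation}
Stop if $v^k=0$. Otherwise, let $\gamma_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
\begin{equation}\label{armijo}
F(x^k)-F(x^k+tv^k)+\sigma tJ_kv^k\in K(x^k),
\end{equation}
and put $x^{k+1}:=x^k+\gamma_kv^k$.
\end{minipage}}\end{center}

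Condition \eqref{approx} is the definition of a $\delta$-approximate solution in \cite{BB}, with the minimum over $v$ written out. The iterates stay in $C$ by convexity. We shall work with the radius and the linearization error
\[
r_k:=-\phi(x^k,v^k),\qquad
E_k(t):=\frac{F(x^k+tv^k)-F(x^k)}{t}-J_kv^k=\int_0^1\big(J_F(x^k+stv^k)-J_k\big)v^k\,ds .
\]

\begin{proposition}\label{step}
Suppose that $v^k\ne0$. Then:
\begin{itemize}
\item[\bf(i)] $r_k>0$ and $\|v^k\|\le2\hat\beta\|J_k\|$.
\item[\bf(ii)] Every $t>0$ with $\|E_k(t)\|\le(1-\sigma)r_k$ satisfies \eqref{armijo}.
\end{itemize}
\end{proposition}

\begin{proof}
{\bf(i):} Taking $v=0$ in \eqref{approx} gives $\frac12\|v^k\|^2\le\beta_kr_k\le\hat\beta\|J_k\|\|v^k\|$.

\noindent{\bf(ii):} The vector in \eqref{armijo}, divided by $(1-\sigma)t$, equals $-J_kv^k-E_k(t)/(1-\sigma)$. This point lies in $\BB(-J_kv^k,r_k)$, which is contained in $K(x^k)$ by Lemma \ref{ball}.
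\end{proof}

\begin{remark}
The method is well defined. The continuous coercive function $\frac12\|\cdot\|^2+\beta_k\phi(x^k,\cdot)$ attains a nonpositive minimum on $C-x^k$, and a minimizer satisfies \eqref{approx}. The line-search ends by Proposition \ref{step}, since $E_k(t)\to0$ as $t\downarrow0$. If the method stops, then $x^k$ is stationary: for $c\in C$, take $v=\lambda(c-x^k)$ in \eqref{approx}, divide by $\lambda$ and let $\lambda\downarrow0$.
\end{remark}

\section{Convergence Analysis of IPG Method}

Throughout this section, $(x^k)_{k\in\NN}$ is an infinite sequence generated by {\bf IPG Method}. We treat general objectives first and convex ones afterwards.

\begin{theorem}\label{main}
Suppose that
\begin{itemize}
\item[\bf(A)] some unit vector $e$ belongs to $K^*(x^k)$ for all $k\in\NN$;
\item[\bf(B)] $G$ is closed.
\end{itemize}
Then every accumulation point of $(x^k)_{k\in\NN}$ is a stationary point of problem \eqref{problem}.
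\end{theorem}

\begin{proof}
Let $x^k\to x^*\in C$ along an infinite set $I\subseteq\NN$, and put $f:=\langle e,F(\cdot)\rangle$. By Lemma \ref{ball}, $-J_kv^k-r_ke\in K(x^k)$. Pairing \eqref{armijo} and then this inclusion with $e$, we get
\begin{equation}\label{descent}
f(x^k)-f(x^{k+1})\ \ge\ \sigma\gamma_k\langle e,-J_kv^k\rangle\ \ge\ \sigma\gamma_kr_k\ >\ 0 .
\end{equation}
Thus the real sequence $(f(x^k))_{k\in\NN}$ decreases to $f(x^*)$, and $\gamma_kr_k\to0$.

We claim that $r_k\to0$ along $I$. Otherwise, $r_k$ is bounded away from $0$ on an infinite subset of $I$. Along this subset $\gamma_k\to0$, and $v^k$ is bounded by Proposition \ref{step}(i), so $E_k(\gamma_k/\gamma)\to0$ by the continuity of $J_F$ at $x^*$. For large $k$ in the subset, $\gamma_k/\gamma$ is then a trial stepsize that satisfies \eqref{armijo}, by Proposition \ref{step}(ii). This contradicts the maximality of $\gamma_k$.

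Now fix $c\in C$. For large $k\in I$ we have $r_k\le1$, so $v:=\sqrt{r_k}\,(c-x^k)$ belongs to $C-x^k$. Insert it in \eqref{approx}, drop $\frac12\|v^k\|^2$ and divide by $(1-\delta)\beta_k\sqrt{r_k}$. This gives
\[
\phi(x^k,c-x^k)\ \ge\ -\sqrt{r_k}\left(\frac1{1-\delta}+\frac{\|c-x^k\|^2}{2\bar\beta}\right)\ \longrightarrow\ 0\quad\text{along }I .
\]
The left side equals $\langle y^k,J_k(c-x^k)\rangle$ for some $y^k\in G(x^k)$. The unit vectors $(y^k)_{k\in I}$ have an accumulation point $y$, and $y\in G(x^*)$ by (B). Hence $\phi(x^*,c-x^*)\ge\langle y,J_F(x^*)(c-x^*)\rangle\ge0$, and $x^*$ is stationary by Lemma \ref{ball}.
\end{proof}

The main theorem of \cite{BB} is a special case.

\begin{corollary}[Theorem 4.3 of \cite{BB}]\label{source}
Every accumulation point of $(x^k)_{k\in\NN}$ is stationary under the following assumptions:
\begin{itemize}
\item[\bf(a)] one closed, convex and pointed cone $\mathcal K$ contains $K(x)$ for all $x\in C$;
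\item[\bf(b)] $G$ is closed;
\item[\bf(c)] $G$ is Lipschitz on $C$ with respect to the Hausdorff distance;
\item[\bf(d)] $J_F$ is Lipschitz near each point of $C$.
\end{itemize}
In fact, {\rm(a)} and {\rm(b)} suffice.
\end{corollary}

\begin{proof}
Since $\mathcal K\ne\RR^m$, separating $\mathcal K$ from a point outside it gives a unit vector $e$ with $\langle e,z\rangle\ge0$ for all $z\in\mathcal K$. So (a) implies (A), while (b) is (B).
\end{proof}

The choices $\delta=0$ and $C=\RR^n$ give the exact and the unconstrained versions, Corollaries 4.4 and 4.5 of \cite{BB}.

We now turn to convex objectives. Following \cite{BB14}, $F$ is \emph{$K$--convex} on $C$ if
\[
\lambda F(c)+(1-\lambda)F(x)-F\big(x+\lambda(c-x)\big)\in K\big(x+\lambda(c-x)\big)\quad\text{for all }x,c\in C,\ \lambda\in[0,1].
\]
Following \cite{FG}, $v^k$ is \emph{s-compatible} if $v^k=P_{C-x^k}(-\beta_kJ_k^Tw^k)$ for some $w^k\in\conv G(x^k)$. Let
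\[
T:=\{x\in C: F(x^k)-F(x)\in K(x^k)\text{ for all }k\in\NN\}.
\]
The next result corresponds to Theorem 4.11 of \cite{BB}. Its second part is the quasi-Fej\'er computation of \cite{FG,BB}, with \eqref{descent} taking the place of an expansion in a basis of dual vectors.

\begin{theorem}\label{convex}
Suppose that $F$ is $K$--convex on $C$, that $G$ and $K$ are closed, and that one closed, convex and pointed cone $\mathcal K$ contains every $K(x^k)$. Then:
\begin{itemize}
\item[\bf(i)] Every accumulation point of $(x^k)_{k\in\NN}$ is weakly efficient.
\item[\bf(ii)] If every $v^k$ is s-compatible and $T\ne\varnothing$, then $(x^k)_{k\in\NN}$ is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
The dual cone of $\mathcal K$ has nonempty interior, so it contains a ball $\BB(e,\mu)$ with $\|e\|=1$ and $\mu>0$. Then $\langle e,z\rangle\ge\mu\|z\|$ on $\mathcal K$, and (A) and \eqref{descent} hold for this $e$. Dividing the convexity inclusion by $\lambda$, letting $\lambda\downarrow0$ and using that $K$ is closed, we obtain
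\begin{equation}\label{gradient}
J_F(x)(c-x)\in F(c)-F(x)-K(x)\quad\text{for all }x,c\in C.
\end{equation}

\noindent{\bf(i):} By \eqref{gradient}, $F(c)-F(x)\in-\inte K(x)$ implies $J_F(x)(c-x)\in-\inte K(x)$. So stationary points are weakly efficient, and Theorem \ref{main} applies.

\noindent{\bf(ii):} Take $\hat x\in T$. By \eqref{gradient}, $\langle w^k,J_k(\hat x-x^k)\rangle\le0$. Since $\|w^k\|\le1$, the projection inequality $\langle\beta_kJ_k^Tw^k+v^k,\hat x-x^k-v^k\rangle\ge0$ then gives
\[
\langle v^k,x^k-\hat x\rangle+\|v^k\|^2\le\beta_k\langle w^k,-J_kv^k\rangle\le\hat\beta\|J_kv^k\|.
\]
Using $\gamma_k\le1$, and then $-J_kv^k\in\mathcal K$ together with \eqref{descent}, we find
\[
\|x^{k+1}-\hat x\|^2-\|x^k-\hat x\|^2\le2\hat\beta\gamma_k\|J_kv^k\|\le\frac{2\hat\beta}{\sigma\mu}\big(f(x^k)-f(x^{k+1})\big).
\]
Summing over $k$ proves boundedness, because $f(x^k)\ge f(\hat x)$ for all $k$.
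\end{proof}

\begin{remark}\label{remT}
The closedness of $G$ and $K$ enters the proof of Theorem 4.11 of \cite{BB} through the results it invokes. The hypothesis $\inte\bigcap_kK(x^k)\ne\varnothing$ of that theorem is not needed here. The condition $T\ne\varnothing$ is the usual one for a fixed cone; see Assumption 1 of \cite{BBBC}. In \cite{BB} it is inferred from Assumption 4.4, which as written provides a lower bound only with respect to the larger cone $\mathcal K$. Example \ref{exT} shows that such a bound does not ensure boundedness, so we assume $T\ne\varnothing$ directly. This point does not affect Corollary \ref{source}.
\end{remark}

\section{Another Variable Order}

Section 5 of \cite{BB} considers cones $\hat K(F(x))$ that depend on the objective value. Write $\hat G(F(x))$ for the generators of their duals. Stationarity and the corresponding algorithm, {\bf FIPG Method}, are defined by using these sets in place of $K(x)$ and $G(x)$. As in the definition of a $\delta$-approximate solution, $\delta\in[0,1)$. The following statement contains Theorem 5.3 of \cite{BB} and omits its two Lipschitz assumptions.

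\begin{corollary}
Suppose that $\hat G\circ F$ is closed and that the cones $\hat K(F(x))$, $x\in C$, lie in one closed convex cone other than $\RR^m$. Then every accumulation point of a sequence generated by {\bf FIPG Method} is stationary.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $K:=\hat K\circ F$ and $G:=\hat G\circ F$. Condition (A) again follows by separation.
\end{proof}

\section{Illustrative Examples}

In all three examples $\delta=0$ and $\beta_k=1$. In the first two, $F$ is linear, so $E_k\equiv0$ and $\gamma_k=1$.

\begin{example}[(A) cannot be omitted]
Let $C=[0,1]$ and $F(x)=(-x,-x)$. Let $K(x)$ and $G(x)$ be the images of $\RR^2_+$ and $\{(1,0),(0,1)\}$ under the rotation by the angle $\pi x$. Conditions (b)--(d) hold. Since $\phi(0,v)=-v$ and $\phi(1,v)=v$, the iterates starting at $x^0=0$ are $0,1,0,1,\dots$, and neither $0$ nor $1$ is stationary.
\end{example}

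\begin{example}[(B) cannot be omitted]
Let $C=[-1,1]$ and $F(x)=(x,0)$. Put $s(x):=x/2$ for $0<x\le1$ and $s(x):=1/2$ otherwise, and define
\[
G(x):=\Big\{(1,0),\ \big(s(x),\sqrt{1-s(x)^2}\big)\Big\},\qquad K(x):=\{z:\langle y,z\rangle\ge0\text{ for all }y\in G(x)\}.
\]
Then $K(x)\subseteq K(1)$ for all $x$, so (a) and (d) hold. Here $\phi(x,v)=\max\{v,s(x)v\}$, and the iterates starting at $x^0=1$ are $x^k=2^{-k}$. Their limit is not stationary, because $\phi(0,-1)=-1/2$.
\end{example}

The last example supports Remark \ref{remT}.

\begin{example}\label{exT}
Let $C=\RR^2$, $F(x)=(x_1,\exp x_2)$, and
\[
K(x)\equiv K:=\{z:z_2\ge|z_1|\}\ \subset\ \mathcal K:=\{z:z_1+z_2\ge0,\ z_1+2z_2\ge0\},
\]
with $G(x)\equiv\{(\pm1,1)/\sqrt2\}$. The function $F$ is $K$--convex. The exact directions are s-compatible, since the optimality condition of the subproblem gives $-v^k\in J_k^T\conv G(x^k)$. Any $K$--decreasing sequence $(z^k)_{k\in\NN}$ in $F(C)=\{z:z_2>0\}$ stays in the bounded set $(z^0-K)\cap F(C)$. For large $s$, it is therefore bounded below with respect to $\mathcal K$ by $F(-s,0)=(-s,1)$. However, $J_F$ is invertible everywhere, so no point is stationary. Thus the method never stops, and $\|x^k\|\to\infty$ by Theorem \ref{main}.
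\end{example}

\section{Final Remarks}

The three paragraphs of the proof of Theorem \ref{main} separate the roles of the assumptions. A common dual vector rules out cycling, the continuity of the Jacobian keeps the line-search from stalling, and the closedness of the generators carries approximate stationarity to the limit. The set $C$ need not be bounded, and no property of the subproblem is used beyond the inequality \eqref{approx}. The question raised in \cite{BB}, whether the whole sequence converges in the $K$--convex case, is not addressed here.

\end{document}
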